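# Width sets the learning separation between equivariant and fully-connected Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Group convolutional networks (G-CNNs) learn some symmetric functions from $O(1)$ samples. Fully connected networks (FCNs) provably need linearly or quadratically many in the input dimension $n$. Kiani and Nguyen conjectured a quadratic gap for their coset equality task and asked for tasks with larger gaps. We settle both questions for the Bayesian learner, which draws one network from the Gaussian initialization conditioned on fitting the training set. Our results concern bias-free ReLU FCNs of any fixed depth and width $N$, at a small constant classification error.

Consider any Boolean task whose inputs have bounded density and which polynomial threshold functions of degree below a fixed $k$ cannot approximate. For $N\ge n\log^5n$, we prove that the FCN needs $\Omega(\min\{n^k,\sqrt{Nn}\})$ samples. For each even $k$, this is tight up to constants on a task that a G-CNN learns from $O(1)$ samples. On coset equality with cosets of size two, the FCN needs $\widetilde\Theta(N)$ samples for $n\le N\le n^2$. Thus, for this learner and up to logarithms, the conjectured quadratic bound holds exactly when the width is at least quadratic.

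## 1 Introduction

Equivariant architectures [2] are used because they are expected to save data. The usual way to prove this goes back to Ng [3]. The training of an FCN commutes with permutations or rotations of the input, so it must pay to discover the coordinates in which the target is simple. Li, Zhang and Arora [4] obtained an $O(1)$ versus $\Omega(n^2)$ gap in this way for Gaussian inputs. Kiani and Nguyen [1] obtained an $O(1)$ versus $\Omega(n)$ gap for Boolean inputs indexed by a finite group. Their experiments suggested a quadratic gap, and they asked whether other tasks exceed it. Related separations concern running time [5, 6], kernel methods [7] and online SGD [8].

These questions ask how many samples an FCN really needs, so a full answer requires matching upper and lower bounds. We obtain them for a learner that involves no optimizer and no limit on training time: a random network that fits the data. This Bayesian, or "guess and check", learner is a standard model of the bias of an architecture [9, 10]. At finite width it can learn features.

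Our main result is the law
$$\text{sample complexity}\;\asymp\;\min\{n^k,\sqrt{Nn}\}.$$
The lower bound holds at every fixed depth for every task of degree at least $k$ (Definition 2.2), provided $N\ge n\log^5n$. The upper bound holds when the target is computed with a margin both by an even polynomial of degree $k$ and by a few ReLU units. The first term is the cost of learning with the random features already present. The second is the cost of making a few units stand out from the other $N$. A *coset parity* task meets all these conditions, so gaps of every polynomial order occur at polynomial width. A second argument treats coset equality.

The closest rigorous work is by Buzaglo et al. [11]. They give upper bounds roughly linear in the width for random interpolating networks with narrow teachers. We show that linear growth is necessary on coset equality up to width $n^2$. For two-layer teachers of constant size and margin we improve it to $\sqrt{Nn}$, which is optimal. Alexander et al. [12] show that guess and check can fail in matrix factorization as the width tends to infinity. The term $n^k$ is the familiar kernel barrier [13]. Rubin, Davidovich and Ringel [14] relate Bayesian sample complexity to large deviations of the prior, and compare the kernel and specialized-unit mechanisms by a heuristic variational calculation. To our knowledge, matching bounds in the width had not been proved.

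Our lower bounds follow a known outline: memorizing the sample is cheaper than representing the target [15, 16]. The new step is a sharp bound on the probability that a random deep network is accurate. It combines the symmetry of the first layer used in [1, 3, 4] with Gaussian concentration, and treats the later hidden layers as an arbitrary Lipschitz map.

## 2 Notation and problem setting

Let $G$ be a group of order $n$ with a subgroup $H$. Inputs are vectors $x\in\{-1,+1\}^G$, and $\hat x=x/\sqrt n$. We write $\sigma$ for the ReLU, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line. They depend only on parameters declared fixed, never on $n$ or the width, and $n$ is always sufficiently large.

A task is an input distribution $D$ with a target $f^*$ taking values $\pm1$. A network $f_\theta$ has error $\mathrm{err}(\theta)=\mathbb P_D[f^*(x)f_\theta(x)\le0]$.

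**Definition 2.1** (Bayesian sample complexity). Let $\gamma$ be the law of the initialization. Given $m$ independent labelled samples $S$, let $Z_S$ be the $\gamma$-probability of classifying all of them correctly. The learner draws $\theta$ from $\gamma$ conditioned on this event, and fails if $Z_S=0$. We write $m^*(\varepsilon)$ for the least $m$ at which $\mathrm{err}(\theta)\le\varepsilon$ with probability at least $1/2$ over $S$ and $\theta$.

**Definition 2.2** (Degree of a task). Fix $k\ge1$ and $\delta,M>0$. A task has *degree at least $k$* if $D$ is at most $M$ times the uniform distribution and every polynomial $P$ of degree less than $k$ satisfies $\mathbb P_D[f^*(x)P(x)\le0]\ge\delta$.

**Target functions and distributions** Both of our targets are invariant under left translation by $G$.

- *Coset parity.* Let $H$ have fixed even index $k$. For each left coset $T$ put $s_T=|H|^{-1/2}\sum_{g\in T}x_g$, and let $f^*(x)=\operatorname{sign}\prod_Ts_T$. Inputs are uniform, conditioned on $s$ lying in $\mathcal K=\{s\in\mathbb R^k:1\le|s_T|\le2\text{ for all }T\}$.
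- *Coset equality* [1]. Let $|H|=2$ and $4\mid n$, and let $f^*(x)=+1$ exactly when $x$ is constant on every left coset. We use the distribution from the experiments of [1]. Draw a uniform positive input other than $\pm(1,\dots,1)$. With probability $1/2$, exchange a uniformly chosen $+1$ entry with a uniformly chosen $-1$ entry.

**G-CNN structure** For coset equality we use the $q$-channel network of [1],
$$\mathrm{NN}_G(x)=w_{\rm out}\min_{T}\max_{j\le q}\min_{g\in T}\sigma(w_jx_g)+b .$$
For coset parity we use one group convolution whose filters are constant on cosets, followed by a ReLU, global average pooling and a linear readout. Up to a positive factor, this is
$$\mathrm{NN}_G(x)=\sum_{j\le q}a_j\,\frac1n\sum_{u\in G}\sigma\Big(\sum_Tw_{j,T}\,s_{uT}\Big).$$

**FCN structure** Fix a depth $L\ge2$, and let every hidden layer have $N\ge n$ units:
$$h_0=\hat x,\qquad h_l=N^{-1/2}\sigma(W_lh_{l-1}),\qquad f_\theta(x)=\langle a,h_{L-1}\rangle .$$
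The normalizing factors do not affect the sign of the output. We write $W=W_1$ and $h(x)=h_{L-1}=\Psi(W\hat x)$, where $\Psi$ depends only on $W_2,\dots,W_{L-1}$.

**Initialization** As in [1], all parameters are independent standard Gaussians. Call a layer *bounded* if $\|W_l\|\le3\sqrt N$, which fails with probability at most $e^{-N/2}$. We always have $\Psi(0)=0$. If $W_2,\dots,W_{L-1}$ are bounded, then $\Psi$ is $C/\sqrt N$-Lipschitz. If $W$ is bounded too, then $|h(x)|\le C$.

**Standard tools** We use the following facts [17–21].

- **(T1)** An $\ell$-Lipschitz function of a standard Gaussian vector is $\ell$-subgaussian about its mean. The $t$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$.
- **(T2)** Translating a centrally symmetric set by $\Delta$ multiplies its Gaussian measure by at least $e^{-|\Delta|^2/2}$. Centered jointly Gaussian variables satisfy Šidák's inequality, $\mathbb P[\max_i|g_i|\le A]\ge\prod_i\mathbb P[|g_i|\le A]$.
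- **(T3)** If $g,g'$ are $\rho$-correlated standard Gaussian vectors, then $\mathbb E\langle\Psi(g),\Psi(g')\rangle=\sum_{r\ge0}b_r\rho^r$, with $b_r\ge0$ and $\sum_r b_r=\mathbb E|\Psi(g)|^2$. For the scalar map $\sigma$, $b_r=\nu_r^2/r!$, where $\nu_r=\mathbb E[\mathrm{He}_r(g)\sigma(g)]$. Here $\nu_1=1/2$, and $\nu_r\ne0$ for even $r$. For a standard Gaussian $w$, a unit vector $z$ and a set $U$ of coordinates,
$$\mathbb E\Big[\sigma(\langle w,z\rangle)\prod_{i\in U}w_i\Big]=\nu_{|U|}\prod_{i\in U}z_i.\tag{1}$$
- **(T4)** Let $Y_j$ be independent positive semidefinite $p\times p$ matrices with $\|Y_j\|\le B$ and $\sum_j\mathbb EY_j\succeq\lambda I$. Then $\sum_jY_j\succeq\lambda I/2$ except with probability $pe^{-\lambda/(8B)}$.

## 3 Main results

For every fixed depth and every sufficiently small fixed $\varepsilon$, we prove the following values of $m^*(\varepsilon)$.

| Task | G-CNN | FCN | Range of widths |
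|---|---|---|---|
| Coset parity | $O(1)$ | $\Theta(\min\{n^k,\sqrt{Nn}\})$ | $N\ge n\log^5n$ |
| Coset equality | $O(1)$ | $\widetilde\Theta(N)$ | $n\le N\le n^2$ |
| Coset equality | $O(1)$ | $\widetilde\Omega(n^2)$ | $N\ge n^2$ |

Both architectures use the same learner. The G-CNN bounds hold uniformly in the number of channels, once it exceeds a constant.

### 3.1 G-CNN learns both target functions with $O(1)$ samples

All our upper bounds go through the usual Occam argument.

**Lemma 3.1.** *If $Z_S\ge z$ for every possible training set of size $m$, then the learner has error above $\varepsilon$ with probability at most $e^{-\varepsilon m}/z$.*

*Proof.* A network with error above $\varepsilon$ fits $S$ with probability at most $e^{-\varepsilon m}$. Integrate over $\gamma$ and divide by $z$. □

**Lemma 3.2.** *Fix an even $k$. Let $w_1,\dots,w_q$ be independent standard Gaussians in $\mathbb R^k$, and put*
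$$R(w)=\operatorname{sign}(\nu_k)\prod_Tw_T,\qquad g_q(s)=\frac1q\sum_jR(w_j)\sigma(\langle w_j,s\rangle).$$
*There are $\mu>0$ and $q_0$ such that, for $q\ge q_0$, the following holds with probability at least $7/8$: $\sum_jR(w_j)^2\le2q$, and $g_q(s)\operatorname{sign}\prod_Ts_T\ge\mu$ for all $s\in\mathcal K$.*

*Proof.* By (1), $\mathbb Eg_q(s)=|\nu_k|\,|s|^{1-k}\prod_Ts_T$, which is bounded away from zero on $\mathcal K$. The summands are continuous in $s$ and have an integrable envelope on this compact set. The uniform law of large numbers gives the second claim, and the ordinary one gives the first. □

**Theorem 3.3.** *The G-CNN has $m^*(\varepsilon)\le C/\varepsilon$ on coset equality for all $q\ge2$, and on coset parity for all $q\ge q_0(k)$.*

*Proof.* By Lemma 3.1, it suffices to show that the initialization has zero error with probability at least $c$. For equality, this happens whenever $w_1>1$, $w_2<-1$, $w_{\rm out}>1$ and $-1<b<0$.

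For parity, let $A_a(s)=q^{-1/2}\sum_ja_j\sigma(\langle w_j,s\rangle)$. Permuting the coordinates of $s$ preserves $\mathcal K$ and the label. It is therefore enough that $A_a$ has the correct sign throughout $\mathcal K$.

The contraction principle gives $\mathbb E\sup_{\mathcal K}|A_a|\le C$. So, with probability at least $3/4$ over the filters, Lemma 3.2 holds and the symmetric set $\{a:\sup_{\mathcal K}|A_a|\le C'\}$ has measure at least $1/2$. Translate this set by $\Delta_j=2C'R(w_j)/(\mu\sqrt q)$. Every point of the translate has zero error. Since $|\Delta|\le C$, (T2) completes the proof. □

### 3.2 FCN requires $\Omega(\min\{n^k,\sqrt{Nn}\})$ samples on every task of degree at least $k$

For inputs $x_1,\dots,x_p$, let $\Gamma_r$ be the matrix with entries $\langle\hat x_i,\hat x_j\rangle^r$. Call the inputs *spread* if $\Gamma_r\succeq\lambda I$ for a fixed even $r$ and a fixed $\lambda>0$. Subsets of spread inputs are spread. If $p\le n^k$ and $|\langle\hat x_i,\hat x_j\rangle|\le n^{-1/4}$ for $i\ne j$, then the inputs are spread, because
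$$\|\Gamma_r-I\|\le1/n\qquad\text{for all }r\ge4k+4.\tag{2}$$

We begin with a feature-matrix estimate of a standard kind (compare [22]).

**Lemma 3.4.** *Let $x_1,\dots,x_p$ be spread and let $N\ge Cp\log^2(2p)$. Let $F$ have rows $h(x_i)$. With probability at least $1/2$, all hidden layers are bounded and $FF^\top\succeq c_0^2I$, for a constant $c_0>0$. Consequently, any labels on these inputs are fitted with $\gamma$-probability at least $e^{-Cp}$.*

*Proof.* We proceed layer by layer. Let $K$ be the Gram matrix of the previous layer, whose diagonal is at most $C$ by induction. A unit of the next layer has preactivations $z\sim\mathcal N(0,K)$. By (T3) and homogeneity, $\Sigma=\mathbb E\,\sigma(z)\sigma(z)^\top$ is a sum of positive semidefinite terms, one for each degree. For the first layer, the term of degree $r$ gives $\Sigma\succe cI$. For later layers, the linear term gives $\Sigma\succeq K/4\succeq cI$.

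Discard the units with $\max_iz_i^2>C\log(2p)$. For large $C$, the resulting change in $\Sigma$ is at most half of this lower bound. Now (T4), with $B=Cp\log(2p)$, shows that the new Gram matrix is at least $c'I$, except with probability $1/(4L)$.

Given such hidden layers, $Fa$ is Gaussian with covariance at least $c_0^2I$ and trace at most $Cp$. Its density is therefore at least $e^{-Cp}$ on the box $\prod_iy_i[1,2]$, for any labels $y_i$. □

A classifier could be accurate while having tiny outputs. The next lemma rules this out with exponentially high probability.

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4, there is a constant $\eta>0$ such that*
$$\gamma\Big[\sum_i|f_\theta(x_i)|\le\eta p\Big]\le2e^{-p/2}.$$

*Proof.* By (T1), except with probability $e^{-p/2}$, the hidden weights lie within distance $\sqrt p$ of weights satisfying the conclusion of Lemma 3.4. Let $F_0$ be the feature matrix of the latter. All layers of both networks have norm at most $4\sqrt N$. By induction on the layer, corresponding feature vectors differ by at most $C\sqrt{p/N}$. Hence
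$$\|F-F_0\|_{\rm F}^2\le Cp^2/N\le c_0^2p/16 .$$
At most $p/4$ singular values of $F-F_0$ exceed $c_0/2$. Thus $|F^\top\xi|\ge c_0|\xi|/2$ on a subspace of $\mathbb R^p$ of codimension at most $p/4$. It follows that any submatrix $F_I$ with at least $p/2$ rows has at least $p/4$ singular values of size at least $c_0/2$.

If $\sum_i|f_\theta(x_i)|\le\eta p$, then at least half of the outputs are at most $2\eta$ in absolute value. So $|F_Ia|^2\le4\eta^2p$ for some such $I$. The probability of this over $a$ is at most
$$2^p\,\mathbb P\big[\chi^2_{\lceil p/4\rceil}\le16\eta^2p/c_0^2\big]\le2^p(C\eta)^{p/4},$$
which is at most $e^{-p/2}$ for small $\eta$. □

**Lemma 3.6.** *Suppose that we can draw $p$ groups of labelled test inputs, independently of $\theta$, with the following properties.*

1. *For each fixed $\varepsilon$, a network with error at most $\varepsilon$ makes a mistake in at most $4\varepsilon p$ groups in expectation.*
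2. *With probability at least $3/4$ over the draw, each set of at least $(1-c_1)p$ groups is classified entirely correctly with $\gamma$-probability at most $e^{-c_2p}$.*

*Then $\gamma[\mathrm{err}\le\varepsilon_0]\le2e^{-c_2p/2}$ for some $\varepsilon_0=\varepsilon_0(c_1,c_2)>0$.*

*Proof.* Fix a network with error at most $\varepsilon_0$. With probability at least $1/2$, the draw has the property in (2) and this network errs in at most $16\varepsilon_0p$ groups. Exchange the two expectations and take a union bound over the erroneous groups:
$$\tfrac12\gamma[\mathrm{err}\le\varepsilon_0]\le\big(e/(16\varepsilon_0)\big)^{16\varepsilon_0p}e^{-c_2p}.$$
Now take $\varepsilon_0\le c_1/16$ small enough. □

**Theorem 3.7.** *Fix $L,k,\delta,M$. There are $\varepsilon_0,c>0$ such that, for every task of degree at least $k$ and every $N\ge n\log^5n$,*
$$\gamma[\mathrm{err}\le\varepsilon_0]\le e^{-cp}\quad\text{and}\quad m^*(\varepsilon_0)\ge cp,\qquad\text{where }p=\lfloor\min\{n^k,\sqrt{Nn}\}\rfloor .$$

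*Proof.* Draw $p$ independent test samples $(x_i,y_i)$. Note that $p\ge n$, and that $N$ is large enough for Lemma 3.4. Let $A$ be a large constant, and let $j$ be the least integer with $p\le An^j$. Then $1\le j\le k$ and $p>An^{j-1}$.

*Step 1: properties of the test set.* We claim that the following hold together with probability at least $3/4$.

- (a) Every polynomial $P$ of degree below $j$ has $y_iP(x_i)\le0$ for at least $\delta p/2$ indices.
- (b) $|\langle\hat x_i,\hat x_{i'}\rangle|\le n^{-1/4}$ for $i\ne i'$, and $\|\sum_i\hat x_i\hat x_i^\top\|\le Cp/n$.
- (c) If $\xi\in[-1,1]^p$ satisfies $\sum_i\xi_iP(x_i)=0$ for all $P$ of degree below $j$, then $\xi^\top\Gamma_r\xi\le Cp$ for every $r\ge0$.

The polynomials in (a) form a space of dimension at most $2n^{j-1}\le2p/A$. So (a) follows from VC uniform convergence [17] when $A$ is large. Bounded density makes all linear forms in $x$ subgaussian, which gives (b) by a union bound and a net argument.

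For $r\ge4k+4$, (c) follows from (2). For smaller $r$, write $x^U=\prod_{g\in U}x_g$ and expand
$$\langle\hat x,\hat x'\rangle^r=\sum_U\lambda_U\,x^Ux'^U .$$
Here $\lambda_U$ is the probability that $U$ is the set of elements occurring an odd number of times in $r$ uniform draws from $G$. In particular, $\sum_U\lambda_U=1$ and $\lambda_U\le(r/n)^{|U|}$.

The vector $\phi(x)=(\sqrt{\lambda_U}\,x^U)_{|U|\ge j}$ therefore satisfies $|\phi|\le1$, and $\mathbb E_D\langle u,\phi\rangle^2\le M(r/n)^j$ for unit $u$. Symmetrization and contraction give
$$\mathbb E\sup_{|u|=1}\sum_i|\langle u,\phi(x_i)\rangle|\le p\sqrt{M(r/n)^j}+C\sqrt p\le C\sqrt p .$$
For $\xi$ as in (c), $\xi^\top\Gamma_r\xi=|\sum_i\xi_i\phi(x_i)|^2$ is at most the square of this supremum. Markov's inequality over the finitely many remaining $r$ proves the claim.

*Step 2: dual weights.* Fix such a test set and a set $I$ of at least $(1-\delta/4)p$ indices. As in the theory of threshold degree [23], we apply linear programming duality:
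$$\max\Big\{\sum_{i\in I}\alpha_i:\ \alpha\in[0,1]^I,\ \sum_{i\in I}\alpha_iy_iP(x_i)=0\text{ whenever }\deg P<j\Big\}=\min_{\deg P<j}\sum_{i\in I}\big(1-y_iP(x_i)\big)_+ .$$
By (a), the right side is at least $\delta p/4$. Fix a maximizer $\alpha$. At least $\delta p/8$ of its entries are at least $\delta/8$. Put
$$v=\sum_{i\in I}\alpha_iy_i\,\Psi(W\hat x_i).$$

*Step 3: $v$ is short.* Fix any bounded $W_2,\dots,W_{L-1}$. The vectors $W\hat x_i$ are standard Gaussians with correlations $\langle\hat x_i,\hat x_{i'}\rangle$. Set $\xi_i=\alpha_iy_i$ on $I$ and $\xi_i=0$ elsewhere. By (T3) and (c),
$$\mathbb E_W|v|^2=\sum_rb_r\,\xi^\top\Gamma_r\xi\le Cp .$$
By Cauchy–Schwarz and (b), $v$ is Lipschitz in $W$ with constant
$$\frac C{\sqrt N}\cdot\sqrt p\cdot\sqrt{\frac pn}=\frac{Cp}{\sqrt{Nn}}\le C .$$
This is where the threshold $\sqrt{Nn}$ arises. By (T1), and including the event that a layer is unbounded, $|v|\le C\sqrt p$ except with probability $e^{-p}+Le^{-N/2}$.

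*Step 4: the output layer.* If the network is correct on $I$, then $\langle a,v\rangle=\sum_{i\in I}\alpha_i|f_\theta(x_i)|$. Apply Lemma 3.5 to the inputs with $\alpha_i\ge\delta/8$. It shows that this sum is at least $cp$, except with probability $2e^{-cp}$.

Given the hidden layers, however, $\langle a,v\rangle\sim\mathcal N(0,|v|^2)$. When $|v|^2\le Cp$, it exceeds $cp$ with probability at most $e^{-c'p}$. So the network is correct on $I$ with probability at most $e^{-c_2p}$. Lemma 3.6 gives the first assertion.

*Step 5: conditioning on the data.* A training set of size $m\le p$ is spread with probability $1-o(1)$. In that case $Z_S\ge e^{-Cm}$ by Lemma 3.4, and the learner succeeds with probability at most $e^{Cm-cp}$. This is $o(1)$ when $m\le cp/(2C)$. □

### 3.3 FCN requires $\widetilde\Omega(\min\{N,n^2\})$ samples on coset equality

Coset equality is the sign of a quadratic polynomial. Its difficulty has a different source: positive and negative inputs are very close to each other.

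**Theorem 3.8.** *Fix $L$. There are $\varepsilon_0,c>0$ such that, on coset equality and for every $N\ge n$,*
$$\gamma[\mathrm{err}\le\varepsilon_0]\le e^{-cp}\quad\text{and}\quad m^*(\varepsilon_0)\ge cp,\qquad\text{where }p=\lfloor\min\{N/\log^3n,\ n^2\}\rfloor .$$

*Proof.* *Step 1: test pairs.* Let $d=n/2$ be the number of cosets, and let $B\subset G$ be the union of a uniformly random half of them. Draw independent vectors $b,u_1,\dots,u_p$ that take a uniformly random value $\pm n^{-1/2}$ on each coset of their support. The support of $b$ is $B$, and that of each $u_i$ is the complement of $B$.

Put $\hat x_i^+=b+u_i$. Obtain $\hat x_i^-$ by flipping two entries of $B$ in distinct cosets, chosen uniformly and independently for each $i$.

Each $x_i^+$ is uniform over all positive inputs. Each $x_i^-$ is uniform over the $\binom d22^d$ inputs with exactly two non-constant cosets. Such an input arises from two different exchanges, and a positive input admits at most $d^2$ exchanges. Hence $D$ gives it mass at least $2^{-d}/d^2$. A network therefore errs on pair $i$ with probability at most $3\,\mathrm{err}(\theta)+2^{1-d}$. This verifies the first condition of Lemma 3.6.

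With $\rho=1-8/n$, we can write
$$\hat x_i^-=\rho b+u_i+\zeta_i,\qquad \zeta_i\perp b,\qquad|\zeta_i|^2=\tau^2:=(1-\rho^2)/2,$$
where $\zeta_i$ is supported on $B$. Since $p\le n^2$, standard subgaussian and Chernoff bounds show that, with probability $1-o(1)$:

- $|\langle u_i,u_j\rangle|\le n^{-1/4}$ for $i\ne j$;
- $\|\sum_iu_iu_i^\top\|\le Cn$;
- no coordinate is flipped in more than $8n$ pairs.

Fix such a draw. The vector $\zeta_i$ is the projection of $\hat x_i^--\hat x_i^+$ onto $b^\perp$, so the third property gives $\|\sum_i\zeta_i\zeta_i^\top\|\le64$. The inputs $x_i^+$ are spread, because the binomial expansion gives
$$\big((\tfrac12+\langle u_i,u_j\rangle)^{12}\big)_{ij}\succeq\big(\langle u_i,u_j\rangle^{12}\big)_{ij}\succeq(2^{-12}-1/n)I .$$

*Step 2: the feature difference is short.* Fix a set $I$ of at least $p/2$ indices, and let $v=\sum_{i\in I}(h(x_i^+)-h(x_i^-))$. We show that $|v|\le C\sqrt p$ except with probability $Ce^{-N/2}$.

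Fix bounded $W_2,\dots,W_{L-1}$. Set $\overline\Psi(z)=\mathbb E\,\Psi(z+\tau g)$ for a standard Gaussian $g$. Then $v=v_1+v_2+v_3$, where
$$\begin{aligned}
v_1&=\sum_{i\in I}\big[\Psi(Wb+Wu_i)-\overline\Psi(Wb+\rho Wu_i)\big],\\
v_2&=\sum_{i\in I}\big[\overline\Psi(Wb+\rho Wu_i)-\overline\Psi(\rho Wb+Wu_i)\big],\\
v_3&=\sum_{i\in I}\big[\overline\Psi(\rho Wb+Wu_i)-\Psi(\rho Wb+Wu_i+W\zeta_i)\big].
\end{aligned}$$
The families $Wb$, $(Wu_i)_i$ and $(W\zeta_i)_i$ are independent, since they are images of mutually orthogonal subspaces. If $W$ is bounded, then $|v_2|\le Cp(1-\rho)\le C\sqrt p$.

Fix a unit vector $e\in\mathbb R^N$. Given $Wb$ and $(Wu_i)_i$, the variable $\langle e,v_3\rangle$ is centered. It is $C\sqrt{p/N}$-Lipschitz in the remaining part of $W$, and hence $C\sqrt{p/N}$-subgaussian.

For $v_1$, condition on $Wb=z$. The function $\Phi(W)=\sum_{i\in I}\langle e,\Psi(z+Wu_i)\rangle$ is $\ell$-Lipschitz, with $\ell=C\sqrt{pn/N}$. Let $W'$ be an independent Gaussian matrix, and put $W(t)=W\cos t+W'\sin t$ and $\vartheta=\arccos\rho\le C/\sqrt n$. Since $|u_i|^2=1/2$,
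$$\langle e,v_1\rangle=\mathbb E_{W'}\big[\Phi(W(0))-\Phi(W(\vartheta))\big].$$

We now use the Maurey–Pisier argument [24]. By approximation, we may assume that $\Phi$ is smooth. The bracket equals $-\int_0^\vartheta\langle\nabla\Phi(W(t)),\dot W(t)\rangle\,dt$. On the columns outside $B$, which are all that $\Phi$ uses, $\dot W(t)$ is standard Gaussian and independent of $W(t)$. Jensen's inequality gives
$$\mathbb Ee^{\lambda\langle e,v_1\rangle}\le e^{\lambda^2\vartheta^2\ell^2/2}\qquad\text{for all real }\lambda.$$
So $\langle e,v_1\rangle$ is also $C\sqrt{p/N}$-subgaussian. A union bound over a $1/2$-net of at most $5^N$ unit vectors gives $|v_1+v_3|\le C\sqrt p$, except with probability $e^{-N}$.

*Step 3: conclusion.* If every pair in $I$ is classified correctly, then $\langle a,v\rangle\ge\sum_{i\in I}|f_\theta(x_i^+)|$. Steps 4 and 5 of the proof of Theorem 3.7 now apply, with Lemma 3.5 used on these $x_i^+$. Training sets of size at most $n^2$ are again spread with probability $1-o(1)$, by Hoeffding's inequality and (2). □

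Both volume bounds also constrain noisy training of any duration. The following argument is in the spirit of [25].

**Corollary 3.8.1.** *In the setting of Theorem 3.7 or 3.8, let $0<\kappa\le1$ and $\mathcal L(\theta)=\sum_{i\le m}\exp(-\kappa y_if_\theta(x_i))$. Let $\theta_t$ be any Markov process that starts from $\gamma$ and leaves the measure $e^{-\mathcal L}\gamma$ invariant, such as Langevin dynamics for this posterior. If $m\le cp$, then $\mathbb P[\mathrm{err}(\theta_t)\le\varepsilon_0]\le1/4$ at each time $t$.*

*Proof.* When the hidden layers are bounded, $\mathbb E_a\mathcal L\le Cm$. Hence $\gamma[\mathcal L>C'm]\le1/8$. The rest of $\gamma$ is dominated by $e^{C'm}e^{-\mathcal L}\gamma$, and invariance preserves this domination. The success probability is thus at most $1/8+e^{C'm}\gamma[\mathrm{err}\le\varepsilon_0]$. □

### 3.4 The FCN lower bounds are tight

We first show that random layers carry a first-layer feature upward almost intact.

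**Lemma 3.9.** *Let $R$ be a polynomial on $\mathbb R^n$ of fixed degree $r\ge1$, with $\mathbb ER(w)^2=1$ for a standard Gaussian $w$. Put $g(x)=\mathbb E[R(w)\sigma(\langle w,\hat x\rangle)]$. Fix a layer $l\ge1$ and polynomially many inputs. With probability $1-o(1)$, the first $l$ layers are bounded and there is a vector $v_l$ with $|v_l|\le C$ such that, on all these inputs,*
$$\big|\langle v_l,h_l(x)\rangle-2^{1-l}g(x)\big|\le C(\log n)^{1+r/2}/\sqrt N .$$

*Proof.* Let $v_1$ have entries $R(w)/\sqrt N$, as $w$ ranges over the rows of $W_1$. Then $\langle v_1,h_1(x)\rangle$ is an average of $N$ independent terms with mean $g(x)$. By hypercontractivity, their $L^t$ norms are at most $Ct^{(r+1)/2}$. The Marcinkiewicz–Zygmund inequality bounds the $L^t$ norm of the error by $Ct^{1+r/2}/\sqrt N$. Take $t=C\log n$, and apply Markov's inequality and a union bound. Also, $|v_1|^2\le2$ with probability $1-o(1)$.

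Next set $v_{l+1}=W_{l+1}v_l/\sqrt N$. Given the earlier layers, $\langle v_{l+1},h_{l+1}\rangle$ is an average of $N$ independent copies of $\langle w,v_l\rangle\sigma(\langle w,h_l\rangle)$. Their mean is $\langle v_l,h_l\rangle/2$. The same moment bound with $r=1$ completes the induction. □

**Theorem 3.10.** *Fix $L$, $k\ge2$, $J$, $\mu>0$ and $\varepsilon>0$.*

1. *Suppose that $f^*P\ge\mu$ on the support of $D$, where $P=\sum_U\hat P_Ux^U$ has $\sum_U\hat P_U^2=1$ and only monomials of even degree at most $k$. If $N\ge n^{k+1}$, then $m^*(\varepsilon)\le Cn^k$.*
2. *Suppose that $f^*g^*\ge\mu$ on the support of $D$, where $g^*(x)=\sum_{j\le J}\beta_j\sigma(\langle u_j,x\rangle)$ with $|\beta_j|\le1$ and $|u_j|=1$. If $n\log^5n\le N\le n^{2k}$, then $m^*(\varepsilon)\le C\sqrt{Nn}$.*
3. *On coset equality, $m^*(\varepsilon)\le CN\log N$ for all $N\ge n$.*

*Proof.* Let $E=n^k$ in part 1 and $E=\sqrt{Nn}$ in part 2. We show that $Z_S\ge e^{-CE-\varepsilon m/2}$ for every training set of size $m\le n^{k+1}$. Lemma 3.1 with $m=\lceil C'E\rceil$ then proves both parts. By Šidák's inequality, there is a constant $A$ such that, for bounded hidden layers,
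$$\mathbb P_a\big[\,|\langle a,h(x_i)\rangle|\le A\text{ for all }i\le m\,\big]\ge e^{-\varepsilon m/2}.\tag{3}$$

*Part 1.* Apply Lemma 3.9 to
$$R(w)=B^{-1}\sum_U\hat P_U\,n^{|U|/2}\,w^U/\nu_{|U|},$$
where $B\le Cn^{k/2}$ normalizes $R$. By (1), $g=P/B$, and the error in the lemma is $o(1/B)$. So a suitable multiple $\Delta$ of $v_{L-1}$ has $|\Delta|^2\le Cn^k$ and $y_i\langle\Delta,h(x_i)\rangle\ge2A$ for all $i$. Translate the event in (3) by $\Delta$ and use (T2).

*Part 2.* Apply Lemma 3.9 to $R(w)=\langle u_j,w\rangle$ and rescale. With probability $1-o(1)$, we obtain vectors $v^{(j)}$ of norm at most $C$ such that
$$\langle v^{(j)},h_{L-2}(x_i)\rangle=n^{-1/2}\big(\langle u_j,x_i\rangle+o(1)\big)$$
uniformly in $i$. If $L=2$, simply take $v^{(j)}=u_j$.

Put $t=(3A/\mu)^{1/2}(Nn)^{1/4}$. For each $j\le J$, require that $a_j\in[t\beta_j,t\beta_j+1]$ and that row $j$ of $W_{L-1}$ equals $tv^{(j)}+\zeta_j$, where
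$$\max_i|\langle\zeta_j,h_{L-2}(x_i)\rangle|\le C\sqrt{\log n}.$$
By (T2), this has probability at least $e^{-Ct^2}$. Since $t/\sqrt n\ge c\log^{5/4}n$, these $J$ units contribute
$$\frac{t^2}{\sqrt{Nn}}\big(g^*(x_i)+o(1)\big)$$
to the output. This has the correct sign and magnitude at least $2A$. The other $N-J$ units are independent of them, and (3) controls their contribution.

*Part 3.* We use the narrow-teacher argument of [11], and drop the normalizing factors. Number the cosets $1,\dots,n/2$, and let $u$ take the values $j$ and $-j$ on coset $j$. Then $\langle u,x\rangle=0$ on positive inputs, while $|\langle u,x\rangle|\ge2$ on the negative inputs in the support of $D$. For any fixed coordinate $g$, the function $(|x_g|-|\langle u,x\rangle|)/n$ thus has margin $1/n$. It is computed by four units per hidden layer, with weights in $[-1,1]$.

Require all weights entering these units, and all output weights, to lie within $N^{-C}$ of their prescribed values. Require every other weight to be at most $N$ in absolute value. All activations are then at most $N^{2L}$, so for large $C$ the output changes by less than $1/n$.

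At most $4LN$ weights are prescribed. The event therefore has probability at least $e^{-C'N\log N}$, and Lemma 3.1 applies. □

**Theorem 3.11.** *Fix $L\ge2$, an even $k\ge2$, and a sufficiently small $\varepsilon>0$. On coset parity, the FCN has*
$$m^*(\varepsilon)=\Theta\big(\min\{n^k,\sqrt{Nn}\}\big)\qquad\text{for all }N\ge n\log^5n.$$
*On coset equality, it has*
$$c\min\{N/\log^3n,\ n^2\}\le m^*(\varepsilon)\le CN\log N\qquad\text{for all }N\ge n.$$

*Proof.* The second statement combines Theorem 3.8 with part 3 of Theorem 3.10.

For parity, the central limit theorem shows that $s\in\mathcal K$ has probability at least $c$ under the uniform distribution. So $D$ has bounded density. For $\omega\in\{\pm1\}^k$, let $\omega x$ denote $x$ with each coset $T$ multiplied by $\omega_T$. Every monomial of degree below $k$ misses a coset. Hence any polynomial $P$ of degree below $k$ satisfies
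$$\sum_\omega f^*(\omega x)P(\omega x)=0 .$$
At least one term is nonpositive, and $D$ is invariant under each $\omega$. The task therefore has degree at least $k$, with $\delta=2^{-k}$. Theorem 3.7 gives the lower bound.

If $N\ge n^{2k-1}$, use part 1 of Theorem 3.10 with $P=\prod_Ts_T$. Otherwise, use part 2 with a rescaling of one fixed successful realization of $g_{q_0}$ from Lemma 3.2. □

## 4 Comparison with numerical experiments

We ran no new experiments. In [1], a three-layer FCN with hidden widths $2n$ and $n$ was trained by gradient methods on coset equality. The number of samples needed for 95% accuracy grew quadratically in $n$.

The proof of part 3 of Theorem 3.10 applies to those widths, with or without biases. A random network of that architecture which fits the data therefore reaches 95% accuracy from $O(n\log n)$ samples. If the observed quadratic growth persists for large $n$, it must depend on how the optimizer chooses among the networks that fit. For the Bayesian learner, the cost becomes quadratic only at roughly quadratic width.

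## 5 Discussion

For Bayesian learning, the gap between a G-CNN and an FCN depends on the width of the FCN. On coset parity it grows like $\sqrt N$ until it reaches $n^k$, and extra depth changes only the constants. Several restrictions remain.

- We analyze one draw from the posterior. Corollary 3.8.1 extends the lower bounds to dynamics that preserve a posterior. We prove nothing about noiseless gradient descent or the posterior majority vote, and our upper bounds do not come with efficient sampling algorithms. In particular, we do not settle the conjecture of [1] for the optimizers used there.
- The depth and the degree $k$ are fixed, and the error threshold $\varepsilon_0$ is a small constant that depends on them.
- As in [1], the G-CNNs have restricted filters. The gap measures the combined effect of this restriction and of weight sharing.
- For coset equality with $N\gg n^2$, our upper and lower bounds do not match.
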